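\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large The best possible accuracy of one-sided confidence bounds\\[3pt]
for the Davydov--Greselin index of bounded incomes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\noindent\textbf{Abstract.}
Davydov and Greselin proved that the empirical version of their inequality index is asymptotically normal, and reported normal and bootstrap confidence intervals. We determine how accurate one-sided inference on this index can be. Every $\sqrt n$-consistent confidence bound has a worst-case coverage error of order at least $1/(\sqrt n\log n)$, even if incomes lie in $[1/2,1]$ and have a $C^\infty$ density. At a Baire-generic fixed density of this kind, its error is not $O(n^{-1/2-\delta})$ for any $\delta>0$. Hence no such bound is second-order accurate, whether it comes from the BCa method or from any other. The rate is sharp. For incomes in $[0,1]$, with mean and asymptotic variance bounded away from zero, we construct a randomized bound that has uniform error $O(1/(\sqrt n\log n))$ and agrees with the normal bound to first order. For the Gini index, by contrast, the error can be exactly zero.
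\end{quote}

\section{Introduction}

Let $X\ge0$ be an income with cdf $F$ and mean $\mu_F\in(0,\infty)$. The amounts received by the poorest and by the richest fraction $s$ of the population are
\[
L_F(s)=\int_0^sF^{-1}(t)\,dt,\qquad M_F(s)=\int_{1-s}^1F^{-1}(t)\,dt .
\]
The index of Davydov and Greselin compares these two groups at all sizes:
\[
D_F=1-\int_0^1\frac{L_F(s)}{M_F(s)}\,ds .
\]
Davydov and Greselin (2017) showed that the plug-in estimator $\widehat D_n$ is asymptotically normal when $F$ is continuous and has a moment of order $2+\delta$. They also studied an estimator of its variance. On Italian survey data they computed normal, basic, percentile and BCa intervals, and pointed to the greater accuracy of the last method.

For smooth functions of means, that accuracy is well understood. Under moment and Cram\'er conditions, a one-sided normal bound misses its nominal level by $O(n^{-1/2})$. The BCa and bootstrap-$t$ bounds miss it by $O(n^{-1})$, and are called \emph{second-order accurate} (Efron, 1987; Hall, 1988). One would expect the same for $D_F$, at least for bounded incomes with a smooth density.

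We show that this is impossible. Among $\sqrt n$-consistent one-sided bounds for bounded incomes, with mean and asymptotic variance bounded away from zero, the optimal uniform coverage error has the order
\[
r_n=\frac1{\sqrt n\,\log n}.
\]
The obstruction comes from the sensitivity to extreme groups for which the index was designed. Suppose that incomes are bounded away from zero, and that a fraction $p$ of richer people is added. The index then changes by an amount of order $p\log(1/p)$. The probability of any event, however, is a polynomial in $p$. A confidence bound must follow the first function by means of the second, and can do so only up to an error of order $r_n$.

Earlier theory for this index and its relatives is, as far as we know, of first order; see also Greselin \textit{et al.} (2010) for the Zenga index and Jokiel-Rokita and Pi\k{a}tek (2023) for quantile versions. The accuracy of particular intervals for other inequality measures is examined by Davidson (2009) and Schluter (2010). Optimal uniform coverage error was studied by Hall and Jing (1995) for a mean, and by Calonico \textit{et al.} (2022) for classes of Wald intervals in local polynomial regression. The impossibility theorem of Bahadur and Savage (1956) rests on unbounded observations, which play no role here. Our lower bound applies to arbitrary procedures, in a model where the estimator is asymptotically normal and all moments exist.

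Two older ideas are used. Linnik (1968) studied similar tests through the analyticity of power functions. Polynomial approximation was brought into the estimation of nonsmooth functionals by Lepski \textit{et al.} (1999). The gain of a factor $\log n$ for the function $p\log(1/p)$ is familiar from entropy estimation (Valiant and Valiant, 2011; Jiao \textit{et al.}, 2015; Wu and Yang, 2016).

Section \ref{est} fixes the notation and constructs the new confidence bound. Section \ref{main} states and proves the main results. The lemmas on which they rest are proved in Section \ref{lemmas}. Section \ref{boot} draws the consequences for bootstrap intervals and compares $D_F$ with the Gini index, and Section \ref{concl} concludes.

\section{Estimators and confidence bounds}\label{est}

From now on $X_1,\dots,X_n$ are i.i.d.\ with a cdf $F$ on $[0,1]$ such that $\mu_F>0$. Since $D_F$ is scale invariant, this amounts to assuming a known ceiling on incomes. A \emph{bound} $U$ is any measurable function of the sample and of an independent auxiliary random variable. Its coverage is
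\[
\pi(F,U)=\Prob_F\{D_F\le U\},
\]
and its coverage error at the nominal level $\gamma\in(0,1)$ is $|\pi(F,U)-\gamma|$. A sequence $(U_n)$ is \emph{$\sqrt n$-consistent at $F$} if $\sqrt n(U_n-D_F)$ is bounded in probability under $F$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The influence function}

Put $\bar F=1-F$. The mean incomes of the two groups are
\begin{equation}\label{ab}
\begin{aligned}
a_F(s)&=\frac{L_F(s)}s=\int_0^1\Big(1-\frac{F(x)}s\Big)_+dx,\\
b_F(s)&=\frac{M_F(s)}s=1-\int_0^1\Big(1-\frac{\bar F(x)}s\Big)_+dx,
\end{aligned}
\end{equation}
and $0\le a_F\le\mu_F\le b_F\le1$. For a weight $\rho:[0,1]\to[0,1]$ define
\begin{align*}
D^\rho_F&=1-\int_0^1\rho(s)\frac{a_F(s)}{b_F(s)}\,ds,\\
\omega^\rho_F(t)&=\int_t^1\frac{\rho(s)}{s\,b_F(s)}\,ds-\int_{1-t}^1\frac{\rho(s)a_F(s)}{s\,b_F(s)^2}\,ds,\\
h^\rho_F(y)&=\int_0^1\big[\one\{y\le x\}-F(x)\big]\,\omega^\rho_F(F(x))\,dx,
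\end{align*}
with $0\cdot\infty=0$. We omit the superscript when $\rho\equiv1$.\footnote{Theorem 3.2 of Davydov and Greselin (2017) displays the weight as the sum $\omega_1+\omega_2$ of our two integrals. The proof given there leads to their difference, which is what we use.}

If $G_t=G_0+t\Delta$ is a segment of cdfs with positive means, then
\begin{equation}\label{der}
\frac{d}{dt}D^\rho_{G_t}=\int_0^1\Delta(x)\,\omega^\rho_{G_t}(G_t(x))\,dx ,
\end{equation}
provided that $\rho$ vanishes near $0$ or that $|\Delta|\le C\min(G_t,\bar G_t)$. Indeed, for all but countably many $s$,
\begin{equation}\label{dots}
\partial_ta_{G_t}(s)=-\frac1s\int_0^1\Delta\,\one\{G_t<s\}\,dx,\qquad
\partial_tb_{G_t}(s)=-\frac1s\int_0^1\Delta\,\one\{\bar G_t<s\}\,dx .
\end{equation}
Either condition bounds the difference quotients uniformly on the support of $\rho$. Dominated convergence and Fubini's theorem then give \eqref{der}.

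The variable $h_F(X)$ is centred, and its variance is
\[
\sigma_F^2=\int_0^1\!\!\int_0^1\big[F(x\wedge y)-F(x)F(y)\big]\,\omega_F(F(x))\,\omega_F(F(y))\,dx\,dy .
\]
The bracket is at most $\sqrt{F(x)\bar F(x)F(y)\bar F(y)}$, and $|\omega_F(t)|\le\mu_F^{-1}|\log(t(1-t))|$. Hence $\sigma_F\le C/\mu_F$. By dominated convergence, $\sigma_F$ is continuous under uniform convergence of cdfs.

If $F$ is continuous, then $\sigma_F>0$. To see this, note that $h_F'=-\omega_F\circ F$ on $\{0<F<1\}$ and that $\omega_F$ is strictly decreasing. So $h_F$ is strictly monotone on an interval of positive probability.

\subsection{A new confidence bound}\label{constr}

This subsection is not needed for the lower bounds. For large $n$ set
\[
\ell=\log n,\qquad s_n=\frac{\ell^{10}}n,\qquad t_n=\frac{\ell^{12}}n,\qquad
\rho(s)=\min\{1,(s/s_n-1)_+\}.
\]
We estimate separately the two terms of
\[
D_F=D_F^\rho-J_F,\qquad J_F=\int_0^{2s_n}(1-\rho)\frac{a_F}{b_F}\,ds
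=\sum_{k\ge0}\int_0^{2s_n}(1-\rho)\,a_F(1-b_F)^k\,ds .
\]
Let $m=\lfloor n/\ell\rfloor$. Divide the sample into a first part of size $2m$, a second part of size $m$, and a main part of size $n'=n-3m$.

\medskip\noindent\textit{The term $D^\rho_F$.}
For a cdf $G$ put $\psi_G=D^\rho_G+h^\rho_G$ if $\mu_G\ge1/\ell$, and $\psi_G=0$ otherwise. With $\widehat F_k$ the empirical cdf of the first $k$ observations, let
\[
\psi=2\psi_{\widehat F_{2m}}-\psi_{\widehat F_m}.
\]
This is a half-sample bias correction in the manner of Quenouille (1949). Note that $|\psi|\le C\ell^2$. Let $\widehat v$ and $\widehat w$ be the unbiased sample variance and the third central sample moment of the values $\psi(X_i)$ in the second part.

\medskip\noindent\textit{The term $J_F$.}
Fix a random vector $Y$ in $\mathbb R^4$ whose density is the normalized square of the Fourier transform of a nonzero real smooth radial function supported in the unit ball. Then $Y$ is rotation invariant and has all moments. Its characteristic function has the form $\chi(|\xi|^2/4)$, with $\chi=0$ on $[1,\infty)$. Put
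\[
\Omega(r)=\sum_{i\ge0}\frac{(-r)^i}{i!\,(i+1)!},\qquad
\mathcal L_N(r)=\sum_{i\ge0}\binom N{i+1}\frac{(-r)^i}{i!}\quad(N=0,1,\dots),
\]
and, for $y,T>0$,
\begin{equation}\label{f}
f_{y,T}(N)=1-\int_0^T\mathcal L_N(r)\,\Omega(yr)\,\chi(r/T)\,dr .
\end{equation}
Lemma \ref{poisson} shows that $f_{y,T}(N)$ estimates $(1-\lambda/y)_+$ with a small bias when $N$ is Poisson with mean $\lambda$.

Let $k_n=\lfloor(\log\ell)^2\rfloor$. For $0\le k\le k_n$ put
\[
\nu_k=\frac n{8(k+1)},\qquad T_k=\frac{\ell}{5(k+1)} .
\]
For each such $k$, cut from the main part $2(k+1)$ consecutive blocks, whose sizes are independent Poisson variables with mean $\nu_k$. Group the blocks into pairs, numbered $i=0,\dots,k$. In the two blocks of pair $i$, let $N_{k,i}(x)$ and $N'_{k,i}(x)$ count the observations that are $\le x$ if $i=0$, and those that are $>x$ if $i\ge1$. Define
\begin{align*}
\widehat c_{k,i}(s)&=\int_0^1f_{\nu_ks,T_k}\big(N_{k,i}(x)\big)\,
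\one\big\{N_{k,i}(x)\le4\ell^{11},\ N'_{k,i}(x)\le\ell^{11}\big\}\,dx,\\
\widehat J&=\sum_{k=0}^{k_n}\int_0^{2s_n}(1-\rho(s))\prod_{i=0}^k\widehat c_{k,i}(s)\,ds .
\end{align*}
If the main part is too short for some $k$, set $\widehat J=0$. The use of a second, independent count to detect small probabilities is taken from Jiao \textit{et al.} (2015) and Wu and Yang (2016).

\medskip\noindent\textit{The bound.}
Let $\Phi$ and $\phi$ be the standard normal cdf and density, let $z=\Phi^{-1}(\gamma)$, and let $\mathcal Z$ be an independent standard normal variable. With $0/0=0$, set
\begin{equation}\label{U}
U_n^*=\frac1{n'}\sum_{i>3m}\psi(X_i)-\widehat J
+\frac{z\sqrt{\widehat v}+n^{-1/3}\mathcal Z}{\sqrt{n'}}
-\frac{(z^2-1)\,\widehat w}{6n'\,\widehat v}.
\end{equation}

\section{Inferential results}\label{main}

We first prove a lower bound in a shrinking neighbourhood of one distribution. We then transfer it to fixed distributions, and finally show that $U_n^*$ matches both statements.

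\subsection{A lower bound for all procedures}

Let $F_0$ be a continuous cdf whose support has endpoints $0<x_0<x_1<1$, and let $H$ be a cdf concentrated on $(x_1,1]$. Since $\sigma_{F_0}>0$ and polynomials are dense in $L^2(F_0)$, we can fix a polynomial $g$ such that
\[
\sup_{[0,1]}|g|\le1,\qquad\int g\,dF_0=0,\qquad d_1:=\int g\,h_{F_0}\,dF_0>0 .
\]
Consider the family
\[
dF_\theta=(1+\theta g)\,dF_0,\qquad F_{\theta,p}=(1-p)F_\theta+pH .
\]

\begin{theorem}\label{lower}
Let $K,\eta>0$, put $K_1=4K/d_1$, and let
\[
\mathcal N_n=\{F_{\theta,p}:\ |\theta|\le3K_1/\sqrt n,\ \ 0\le p\le2(\log n)/n\}.
\]
There are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $U$ is a bound based on $n$ observations such that
\begin{equation}\label{inform}
\Prob_{F_0}\{|U-D_{F_0}|\le K/\sqrt n\}\ge\eta,
\end{equation}
then there are $F,F'\in\mathcal N_n$ with
\[
|\pi(F,U)-\pi(F',U)|\ge\frac c{\sqrt n\log n}.
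\]
Moreover, $F$ and $F'$ can be chosen with indices outside any prescribed countable set.
\end{theorem}

Some condition like \eqref{inform} is necessary. The bound that equals $1$ with probability $\gamma$, and $-1$ otherwise, has exact coverage.

\begin{proof}
Suppose that the assertion fails. Then, along a sequence of values of $n$, there are bounds $U$ satisfying \eqref{inform} and countable sets $\mathcal A$ such that
\begin{equation}\label{osc}
\pi(\cdot,U)\ \text{ has oscillation }o(r_n)\text{ on }\{F\in\mathcal N_n:D_F\notin\mathcal A\}.
\end{equation}
All limits below are taken along this sequence or a subsequence. Write $d(\theta)=D_{F_\theta}$. Lemma \ref{family} gives, uniformly in $|\theta|\le1/2$ as $p\to0$,
\begin{gather}
\partial_\theta D_{F_{\theta,p}}=d_1+O(|\theta|+p),\label{e1}\\
D_{F_{\theta,p}}=d(\theta)+p\Lambda_\theta(p)+o(p),\qquad
\Lambda_\theta(p)=O(\log(1/p)),\qquad p\Lambda_\theta'(p)\to-\kappa,\label{e2}
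\end{gather}
where $\kappa>0$.

\medskip\noindent\textit{Step 1: a point at which the associated test is sensitive.}\\
The function $d$ is strictly increasing near $0$. We can therefore choose $\theta_-<0<\theta_+$ with $K_1\le\sqrt n|\theta_\pm|\le2K_1$ and $d(\theta_\pm)\notin\mathcal A$. Let
\[
Z_\theta=\prod_{i=1}^n(1+\theta g(X_i)),\qquad
S(\theta)=\E_{F_0}\big[\partial_\theta Z_\theta\,\one\{d(\theta)\le U\}\big].
\]
Integrating $\partial_\theta Z_\theta$ over $\{\theta\in[\theta_-,\theta_+]:d(\theta)\le U\}$ gives
\[
\int_{\theta_-}^{\theta_+}S(\theta)\,d\theta
=\pi(F_{\theta_+},U)-\pi(F_{\theta_-},U)
+\E_{F_0}\big[Z_{d^{-1}(U)}\one\{d(\theta_-)\le U<d(\theta_+)\}\big].
\]
The difference of coverages tends to $0$ by \eqref{osc}. The event in the last term has probability at least $\eta$, by \eqref{inform} and \eqref{e1}. Since $\log Z_\theta\ge\theta\sum g(X_i)-n\theta^2$, Chebyshev's inequality shows that
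\[
\inf_{\theta_-\le\theta\le\theta_+}Z_\theta\ge\exp\big(-2K_1\sqrt{2/\eta}-4K_1^2\big)
\]
with probability at least $1-\eta/2$. Thus the integral of $S$ is bounded below by a positive constant, and $S\ge c\sqrt n$ on a subset of $[\theta_-,\theta_+]$ of positive measure. Choose $\theta_n$ in this subset with $d(\theta_n)\notin\mathcal A$.

Now put
\[
\beta(\theta,p)=\Prob_{F_{\theta,p}}\{d(\theta_n)\le U\}.
\]
This is the integral of a $[0,1]$-valued function against $F_{\theta,p}^{\otimes n}$, hence a polynomial in $(\theta,p)$. Also $\partial_\theta\beta(\theta_n,0)=S(\theta_n)$. For complex $\theta$, the Cauchy--Schwarz inequality gives $\int|1+\theta g|\,dF_0\le(1+|\theta|^2)^{1/2}$. Therefore
\begin{equation}\label{complex}
|\beta(\theta,p)|\le\exp\big(n|\theta|^2/2+2n|p|\big)\qquad(\theta,p\in\mathbb C),
\end{equation}
and the term $2n|p|$ can be omitted when $p\in[0,1]$. For $|\theta|\le3K_1/\sqrt n$, Cauchy's estimates yield
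\begin{equation}\label{cauchy}
\begin{aligned}
|\partial_\theta\beta(\theta,p)|&\le C\sqrt n &&(0\le p\le1),\\
|\partial_\theta\beta(\theta,p)-S(\theta_n)|&\le C\sqrt n\,\big(\sqrt n|\theta-\theta_n|+np\big) &&(0\le p\le1/n).
\end{aligned}
\end{equation}
Passing to a subsequence, we may assume that $S(\theta_n)/\sqrt n\to B\in(0,\infty)$.

\medskip\noindent\textit{Step 2: following a level curve of the index.}\\
Let $j$ be the odd integer in $[\log n,\log n+2)$, and let $p_n=1/(nj)$. Then $\sqrt n\,p_n\sim r_n$. By \eqref{e1} and \eqref{e2}, for each $u\in[0,j^2]$ there is $\theta_n(u)=\theta_n+O((\log n)^2/n)$ such that $F_{\theta_n(u),p_nu}$ has index $d(\theta_n)$. These distributions belong to $\mathcal N_n$.

The last relation in \eqref{e2} gives
\[
\Lambda_{\theta_n}(p_nu)=\Lambda_{\theta_n}(p_n)-(\kappa+o(1))\log u
\]
uniformly in $0<u\le j^2$. Put $c_n=\Lambda_{\theta_n}(p_n)/d_1=O(\log n)$. By the mean value theorem and \eqref{e1}, uniformly in the same range,
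\begin{equation}\label{level}
\theta_n(u)=\theta_n-c_np_nu+p_n\zeta_n(u),\qquad
\zeta_n(u)=\frac\kappa{d_1}u\log u+o\big(u(1+|\log u|)\big).
\end{equation}
On this curve $\beta$ equals the coverage. Hence \eqref{osc} gives $\beta(\theta_n(u),p_nu)=\beta(\theta_n,0)+o(r_n)$, uniformly in $u$.

Consider the polynomial
\[
P_n(u)=\frac{\beta(\theta_n-c_np_nu,\,p_nu)-\beta(\theta_n,0)}{\sqrt n\,p_n}.
\]
By the mean value theorem,
\[
P_n(u)=-\zeta_n(u)\,n^{-1/2}\,\partial_\theta\beta(\widetilde\theta,p_nu)+o(1)
\]
uniformly on $[0,j^2]$, with $\widetilde\theta=\theta_n+O((\log n)^2/n)$. From \eqref{cauchy} and \eqref{level} we obtain
\begin{equation}\label{Pn}
|P_n(u)|\le C\max(1,u^2)\ \text{ on }[0,j^2],\qquad
P_n(u)\to-\frac{B\kappa}{d_1}\,u\log u\ \text{ for fixed }u>0 .
\end{equation}

\medskip\noindent\textit{Step 3: reduction of the degree.}\\
By \eqref{complex}, on the complex disc $|u|\le ej^2$ we have $|P_n(u)|\le C\sqrt n\,j\,e^{2ej}\le e^{7j}$ for large $n$. Let $\Pi_n$ be the Taylor polynomial of $P_n$ of degree $8j$ at $0$. Cauchy's estimates give
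\[
\sup_{[0,j^2]}|P_n-\Pi_n|\le e^{7j}\sum_{k>8j}e^{-k}\le e^{-j}.
\]
Thus $\Pi_n$ also satisfies \eqref{Pn}, and $\Pi_n(0)=0$.

Because $j$ is odd,
\[
W_n(u)=u^{-2}\sin^4\big(j\arcsin(\sqrt u/j)\big)
\]
is a polynomial of degree $2j-2$. On $[0,j^2]$ it satisfies $0\le W_n(u)\le\min(1,u^{-2})$. So $W_n\Pi_n$ has degree at most $10j$ and is bounded on $[0,j^2]$ by a constant $C_0$ independent of $n$.

Markov's inequality states that $\|P'\|_\infty\le2k^2\|P\|_\infty/|I|$ for a polynomial $P$ of degree $k$ on an interval $I$. It follows that $|W_n(u)\Pi_n(u)|\le200\,C_0u$. Letting $n\to\infty$, we get
\[
\frac{B\kappa}{d_1}\,|\log u|\,\Big(\frac{\sin\sqrt u}{\sqrt u}\Big)^4\le200\,C_0\qquad\text{for all }u>0 .
\]
This is false for small $u$.
\end{proof}

\subsection{Failure of second-order accuracy at fixed distributions}

The distributions in Theorem \ref{lower} depend on $n$, whereas second-order accuracy is usually asserted for a fixed population. Let $\mathcal S$ be the set of distributions with a density in $C^\infty(\mathbb R)$ that vanishes outside $[1/2,1]$. Under uniform convergence of the density and of each derivative, $\mathcal S$ is completely metrizable.

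\begin{theorem}\label{generic}
Let $(U_n)$ be $\sqrt n$-consistent at every $F\in\mathcal S$. Let $\gamma\in(0,1)$, and let $\varepsilon_n>0$ tend to $0$. Then, for every $F$ in a residual, hence dense, subset of $\mathcal S$,
\[
\limsup_{n\to\infty}\ \frac{\sqrt n\log n}{\varepsilon_n}\,|\pi(F,U_n)-\gamma|=\infty .
\]
\end{theorem}

\begin{proof}
By Baire's theorem it suffices to show that each set
\[
E_k=\{F\in\mathcal S:\ |\pi(F,U_n)-\gamma|\le k\varepsilon_nr_n\text{ for all }n\ge k\},\qquad k\ge2,
\]
is nowhere dense. Suppose that the closure of $E_k$ contains a nonempty open set $O$.

Let $\mathcal A$ be the countable set of all atoms of the laws of the $U_n$ under sampling from the uniform distribution on $[1/2,1]$. Let $F\in\mathcal S$ and $D_F\notin\mathcal A$. By absolute continuity, $\Prob_F\{U_n=D_F\}=0$. Moreover,
\[
|\pi(F',U_n)-\pi(F,U_n)|\le n\,d_{TV}(F,F')+\Prob_F\{|U_n-D_F|\le|D_{F'}-D_F|\},
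\]
and the index is continuous on $\mathcal S$. Hence $\pi(\cdot,U_n)$ is continuous at $F$. The inequalities defining $E_k$ therefore hold for all $F\in O$ with $D_F\notin\mathcal A$.

A slight contraction towards $1/2$ of an element of $O$ gives $F_0\in O$ with $x_1<1$. Take $H\in\mathcal S$ concentrated on $(x_1,1]$. Condition \eqref{inform} holds with $\eta=1/2$ and some $K$. Since $g$ is a polynomial, $\mathcal N_n\subset O$ for large $n$. Theorem \ref{lower} now gives $cr_n\le2k\varepsilon_nr_n$ for all large $n$, a contradiction.
\end{proof}

Both proofs work equally for $\Prob_F\{D_F<U\}$; only the endpoints of the half-open interval in Step 1 change. Taking complements, we obtain the same theorems for lower confidence bounds.

\subsection{Attainment of the lower bound}

For $\mu_0,\sigma_0>0$, let $\mathcal F(\mu_0,\sigma_0)$ be the class of cdfs on $[0,1]$ with $\mu_F\ge\mu_0$ and $\sigma_F\ge\sigma_0$. Atoms are allowed. Let $\tau_n(F)$ be the Lebesgue measure of
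\[
\{x\in[0,1]:\ 0<\min(F(x),\bar F(x))\le t_n\}.
\]
Clearly $\tau_n(F)\le1$, and $\tau_n(F)\to0$ for each fixed $F$.

\begin{theorem}\label{upper}
There are $C$ and $n_0$, depending only on $\gamma,\mu_0,\sigma_0$, such that for all $n\ge n_0$ and $F\in\mathcal F(\mu_0,\sigma_0)$,
\[
|\pi(F,U_n^*)-\gamma|\le\frac{C}{\sqrt n\log n}\Big(\tau_n(F)+\frac1{\log n}\Big).
\]
Moreover, uniformly over this class,
\begin{equation}\label{first}
U_n^*=D_F+\frac1n\sum_{i=1}^nh_F(X_i)+\frac{z\sigma_F}{\sqrt n}+o_{\mathbf P}(n^{-1/2}).
\end{equation}
\end{theorem}

For continuous $F$, \eqref{first} is also the expansion of the normal bound $\widehat D_n+z\sigma_F/\sqrt n$. Thus nothing is lost at first order. At every fixed $F$ with $\sigma_F>0$ the error of $U_n^*$ is $o(r_n)$, so the factor $\varepsilon_n$ cannot be removed from Theorem \ref{generic}.

\begin{corollary}\label{minimax}
Suppose that some continuous $F_0$ with compact support in $(0,1)$ has $\mu_{F_0}>\mu_0$ and $\sigma_{F_0}>\sigma_0$. This holds whenever $\mu_0$ and $\sigma_0$ are small enough. Then every sequence $(U_n)$ that is $\sqrt n$-consistent at $F_0$ satisfies
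\[
\liminf_{n\to\infty}\ \sqrt n\log n\sup_{F\in\mathcal F(\mu_0,\sigma_0)}|\pi(F,U_n)-\gamma|>0,
\]
whereas for $(U_n^*)$ the corresponding upper limit is finite.
\end{corollary}

The corollary follows from Theorems \ref{lower} and \ref{upper}. Indeed, the continuity of $\mu_F$ and $\sigma_F$ gives $\mathcal N_n\subset\mathcal F(\mu_0,\sigma_0)$ for large $n$.

\begin{proof}[Proof of Theorem \ref{upper}]
All estimates are uniform over the class. We call an event \emph{negligible} if its probability is $O(n^{-3})$.

\medskip\noindent\textit{Step 1: the sizes of the terms.}\\
Given the first part of the sample, let $v$ and $w$ be the variance and the third central moment of $\psi(X)$. Put
\[
R=\int\psi\,dF-D^\rho_F,\qquad
S=\frac1{\sqrt{n'}}\sum_{i>3m}\Big(\psi(X_i)-\int\psi\,dF\Big).
\]
By Lemma \ref{bulk}, and by Hoeffding's inequality for the second part, outside a negligible event
\begin{equation}\label{sizes}
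|R|\le C\ell^2/n,\qquad|\sqrt v-\sigma_F|+|\widehat v-v|+|\widehat w-w|\le n^{-1/2+o(1)} .
\end{equation}
Also $0\le J_F\le2s_n$, and $|\widehat J|\le n^{-9/10+o(1)}$ by Lemma \ref{tail}. These estimates, the $L^2$ approximation in Lemma \ref{bulk}, and $n'/n\to1$ give \eqref{first}.

\medskip\noindent\textit{Step 2: conditioning on the extreme observations.}\\
Write $X_i=F^{-1}(\xi_i)$ with independent uniform variables $\xi_i$. Call an index $i>3m$ \emph{extreme} if $\xi_i\notin[t_n,1-t_n]$. Let $\mathcal G$ be the $\sigma$-field generated by the first two parts of the sample, the block sizes, the set of extreme indices, and the $\xi_i$ with extreme indices. By Lemma \ref{tail}, after changing $\widehat J$ on a negligible event we may assume that it is $\mathcal G$-measurable. The estimates of that lemma remain valid.

Outside a negligible event there are at most $4\ell^{12}$ extreme indices. Given $\mathcal G$, the other observations in the main part are i.i.d., and their law is within total variation distance $2t_n$ of $F$. Recall that $|\psi|\le C\ell^2$, and put $\bar S=\E[S\mid\mathcal G]$. Then, outside a negligible event in $\mathcal G$:
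\begin{itemize}
\item $|\bar S|\le n^{-1/2+o(1)}$;
\item the conditional variance of $W=S-\bar S+n^{-1/3}\mathcal Z$ is $v+O(n^{-2/3})$;
\item the conditional third moment of $W$ is $w/\sqrt{n'}+O(n^{-1})$.
\end{itemize}
By \eqref{U}, we have $\sqrt{n'}(U_n^*-D_F)=W+z\sqrt v+\Xi$, where
\[
\Xi=\bar S+\sqrt{n'}\,(R-\widehat J+J_F)+z(\sqrt{\widehat v}-\sqrt v)-\frac{(z^2-1)\widehat w}{6\sqrt{n'}\,\widehat v}.
\]
The variable $\Xi$ is $\mathcal G$-measurable, and $|\Xi|\le n^{-2/5+o(1)}$ outside a negligible event. Put $y=z+\Xi/\sqrt v$. Off these events, Lemma \ref{edge} gives
\[
\Prob\{D_F\le U_n^*\mid\mathcal G\}=\Phi(y)+\frac{w\,(y^2-1)}{6v^{3/2}\sqrt{n'}}\,\phi(y)+O(n^{-2/3}).
\]

\medskip\noindent\textit{Step 3: averaging.}\\
Expand the last expression about $y=z$ and use \eqref{sizes}. The quadratic terms are at most $n^{-4/5+o(1)}$, and the two skewness terms cancel up to $n^{-1+o(1)}$. The conditional coverage is therefore
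\[
\gamma+\frac{\phi(z)}{\sigma_F}\Big[\bar S+\sqrt{n'}\,(R-\widehat J+J_F)+\frac{z(\widehat v-v)}{2\sigma_F}\Big]+O(n^{-2/3}).
\]
The bracket is $O(n)$ on the whole probability space, so negligible events contribute $O(n^{-2})$ to its mean. Since $\E\bar S=\E(\widehat v-v)=0$, we obtain
\[
|\pi(F,U_n^*)-\gamma|\le C\sqrt n\,\big(|\E R|+|\E\widehat J-J_F|\big)+Cn^{-2/3}.
\]
The bias estimates of Lemmas \ref{bulk} and \ref{tail} complete the proof.
\end{proof}

\section{Proofs}\label{lemmas}

\begin{lemma}\label{family}
Relation \eqref{e1} holds uniformly for $|\theta|\le1/2$ and $0\le p\le1/2$. Relations \eqref{e2} hold uniformly in $|\theta|\le1/2$ as $p\downarrow0$, with $\kappa=x_0(\mu_H-x_1)/x_1^2>0$.
\end{lemma}

\begin{proof}
Write $G=F_{\theta,p}$ and $g_*(x)=\int_0^xg\,dF_0$. We have
\[
|g_*|\le\min(F_0,\bar F_0),\qquad G\ge F_0/4,\qquad\bar G\ge\bar F_0/4,\qquad|G-F_0|\le|\theta|+p .
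\]
By \eqref{ab}, $a_G(s)$ and $b_G(s)$ differ from $a_{F_0}(s)$ and $b_{F_0}(s)$ by at most $(|\theta|+p)/s$. Since $b_G\ge x_0$, it follows that
\[
|\omega_G(G(x))-\omega_{F_0}(F_0(x))|\le\frac{C(|\theta|+p)}{\min(F_0(x),\bar F_0(x))}\qquad(x_0<x<x_1).
\]
By \eqref{der}, $\partial_\theta D_G=(1-p)\int g_*\,\omega_G(G)\,dx$. By Fubini's theorem, $d_1=\int g_*\,\omega_{F_0}(F_0)\,dx$. This proves \eqref{e1}.

For \eqref{e2}, let $q=1-p$ and $\epsilon=p/q$. Put $Q(t)=G^{-1}(qt)$ and $L(t)=\int_0^tQ$ for $0<t\le1+\epsilon$, and put $M=M_{F_\theta}$. On $(0,1]$ we have $Q=F_\theta^{-1}$ and $L=L_{F_\theta}$. Because $1/2\le dF_\theta/dF_0\le3/2$, the limits
\begin{equation}\label{ends}
Q(t)\to x_0,\qquad L(t)/t\to x_0,\qquad M(t)/t\to x_1\qquad(t\downarrow0)
\end{equation}
are uniform in $\theta$. For $s,t\in[0,1]$,
\[
L_G(s)=qL(s/q),\qquad M_G(pt)=pM_H(t),\qquad M_G(p+qt)=p\mu_H+qM(t).
\]
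Therefore
\[
1-D_G=p\int_0^1\frac{L(\epsilon t)}{\epsilon M_H(t)}\,dt+q\int_0^1\frac{L(t+\epsilon)}{\epsilon\mu_H+M(t)}\,dt .
\]
The first integral tends to $c_H=x_0\int_0^1t/M_H(t)\,dt$. In the second, replacing $L(t+\epsilon)$ by $L(t)+\epsilon Q(t)$ causes an error of at most
\[
C\epsilon\int_0^1\frac{Q(t+\epsilon)-Q(t)}{t+\epsilon}\,dt
\le C\epsilon\int_{(0,1+\epsilon)}\min\Big(1,\frac\epsilon y\Big)\,dQ(y)
\le C\epsilon\big(Q(2\sqrt\epsilon)-x_0+\sqrt\epsilon\big),
\]
which is $o(\epsilon)$. After this replacement the second integral equals $1-D_{F_\theta}-\epsilon I(\epsilon)$, where
\[
I(\epsilon)=\int_0^1\frac{k(t)}{\epsilon\mu_H+M(t)}\,dt,\qquad k(t)=\mu_H\frac{L(t)}{M(t)}-Q(t).
\]
Thus the expansion in \eqref{e2} holds with $\Lambda_\theta(p)=1-D_{F_\theta}-c_H+I(p/q)$.

Since $|k|\le1$ and $M(t)\ge x_0t$, we have $I(\epsilon)=O(\log(1/\epsilon))$. Finally, \eqref{ends} and dominated convergence give, uniformly in $\theta$,
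\[
\epsilon I'(\epsilon)=-\int_0^{1/\epsilon}\frac{\mu_H\,k(\epsilon t)}{(\mu_H+M(\epsilon t)/\epsilon)^2}\,dt
\ \longrightarrow\ -\Big(\frac{\mu_Hx_0}{x_1}-x_0\Big)\int_0^\infty\frac{\mu_H\,dt}{(\mu_H+x_1t)^2}=-\kappa .
\]
As $p\Lambda'_\theta(p)=\epsilon I'(\epsilon)/q$, the lemma follows.
\end{proof}

In the remaining lemmas the notation is that of Section \ref{constr}. Estimates involving $F$ are uniform over $\mathcal F(\mu_0,\sigma_0)$.

\begin{lemma}\label{bulk}
The variable $R=\int\psi\,dF-D^\rho_F$ satisfies $|\E R|\le C/(n\ell^2)$. Outside an event of probability $O(n^{-3})$,
\[
|R|\le C\ell^2/n,\qquad\Big\|\psi-\int\psi\,dF-h_F\Big\|_{L^2(F)}\le C\sqrt{s_n}.
\]
\end{lemma}

\begin{proof}
Let $G=\widehat F_k$ with $k\in\{m,2m\}$, let $\Delta=G-F$, and write $u_*=\max(u,s_n)$. Apply Bernstein's inequality to the uniform empirical cdf at the points $i/n$, and use monotonicity between them. This shows that, outside an event of probability $O(n^{-3})$,
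\begin{equation}\label{good}
|\Delta(x)|\le\delta\sqrt{\min(F(x),\bar F(x))_*}\quad\text{for all }x,\qquad\text{where }\delta=C\ell/\sqrt n .
\end{equation}
Assume \eqref{good}, and note that $\delta/\sqrt{s_n}\to0$. Let $a_t,b_t$ be the functions \eqref{ab} for $F+t\Delta$, $0\le t\le1$. All these cdfs have mean at least $\mu_0/2$. Let $\dot a,\dot b$ be the right-hand sides of \eqref{dots} at $t=0$; they are linear in $\Delta$.

For $s\ge s_n$, only points with $F(x)<2s$ contribute to $a_t(s)-a_0(s)$. Hence
\[
|a_t(s)-a_0(s)|+|\dot a(s)|\le C\delta/\sqrt s .
\]
The integrand in \eqref{ab} is linear on either side of its kink, so
\[
|a_t(s)-a_0(s)-t\dot a(s)|\le\frac1s\int_0^1|\Delta(x)|\,\one\{|s-F(x)|\le|\Delta(x)|\}\,dx .
\]
For $s\ge s_n$ the indicator forces $F(x)_*/2\le s\le2F(x)_*$. Integrating first in $s$, we get
\[
\int_{u_*}^1|a_t-a_0-t\dot a|\,\frac{ds}s\le\frac{C\delta^2}{u_*}.
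\]
The same estimates hold for $b_t$, with $\bar F$ in place of $F$.

Let $\Gamma(a,b)$ be either $1/b$ or $a/b^2$, and put $\Theta_t(s)=\rho(s)\Gamma(a_t(s),b_t(s))/s$. Since $|a_0'|$, $|b_0'|$ and $|\rho'|$ are at most $2/s$ almost everywhere,
\[
|\Theta_0(s)|\le C/s_*,\qquad|\Theta_0'(s)|\le C/s_*^2,\qquad|\Theta_t(s)-\Theta_0(s)|\le C\delta s_*^{-3/2}.
\]
Let $u,u+y\in[0,1]$ and $|y|\le\delta\sqrt{u_*}$. The preceding estimates and Taylor's formula for $\Gamma$ give
\begin{equation}\label{theta}
\int_{u+ty}^1\Theta_t\,ds-\int_u^1\Theta_0\,ds
=t\Big[\int_u^1\rho\,(\Gamma_a\dot a+\Gamma_b\dot b)\,\frac{ds}s-y\,\Theta_0(u)\Big]+O\Big(\frac{\delta^2}{u_*}\Big).
\end{equation}
Here the partial derivatives are taken at $(a_0(s),b_0(s))$, and the bracket is $O(\delta/\sqrt{u_*})$.

Put $\varphi(t)=D^\rho_{F+t\Delta}$. Apply \eqref{theta} to the two integrals in $\omega^\rho$, with $(u,y)=(F(x),\Delta(x))$ and $(u,y)=(\bar F(x),-\Delta(x))$ respectively. By \eqref{der} and \eqref{good},
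\[
\varphi'(t)-\varphi'(0)=t\,\mathcal Q(\Delta)+O(\delta^3/\sqrt{s_n}),\qquad|\mathcal Q(\Delta)|\le C\delta^2 .
\]
The quadratic form $\mathcal Q(\Delta)$ is the integral of $\Delta(x)\Delta(x')$ against a signed measure on $[0,1]^2$. This measure depends only on $F$ and $\rho$, and has total variation $O(1/s_n)$. Since $\int h^\rho_G\,dF=-\varphi'(1)$,
\[
\int\psi_G\,dF-D^\rho_F=\varphi(1)-\varphi'(1)-\varphi(0)=-\tfrac12\mathcal Q(\Delta)+O\Big(\frac1{n\ell^2}\Big).
\]
This proves the bound on $|R|$.

The expectation of $\mathcal Q(\widehat F_k-F)$ is exactly $1/k$ times a number that does not depend on $k$. These terms therefore cancel in $\E R$. The event where \eqref{good} fails contributes $O(n^{-2})$, because $|\psi_G|\le C\ell^2$ and $|\mathcal Q|\le Cn$ always. This proves the bound on $|\E R|$.

Finally, Minkowski's inequality and \eqref{theta} give
\begin{align*}
\Big\|\psi_G-\int\psi_G\,dF-h_F\Big\|_{L^2(F)}
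&\le\int_0^1\sqrt{F\bar F}\,\big|\omega_G^\rho(G)-\omega_F(F)\big|\,dx\\
&\le C\delta+C\sup_{0<u<2s_n}\sqrt u\,\log(2s_n/u)\le C\sqrt{s_n}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{poisson}
The function \eqref{f} satisfies $|f_{y,T}(N)|\le1+2Ne^{T/2}$. If $N$ is Poisson with mean $\lambda\ge0$, then $A_y(\lambda)=\E f_{y,T}(N)$ satisfies
\[
(1-\lambda/y)_+\le A_y(\lambda)\le1,\qquad
\int_0^\infty\big[A_y(\lambda)-(1-\lambda/y)_+\big]\,dy\le\frac{\E|Y|^2}T .
\]
\end{lemma}

\begin{proof}
We have $\mathcal L_0=0$. For $N\ge1$, $\mathcal L_N$ is the Laguerre polynomial $L^{(1)}_{N-1}$, so $|\mathcal L_N(r)|\le Ne^{r/2}$ for $r\ge0$ (Abramowitz and Stegun, 1964, 22.14.13). The function $\Omega(y|\xi|^2/4)$ is the characteristic function of the uniform law on the sphere of radius $\sqrt y$ in $\mathbb R^4$. Hence $|\Omega|\le1$ on $[0,\infty)$, and the first assertion follows.

Since $A_y(0)=1$, assume that $\lambda>0$. From $\E\binom N{i+1}=\lambda^{i+1}/(i+1)!$ we get $\E\mathcal L_N(r)=\lambda\Omega(\lambda r)$. Let $\mathbf e,\mathbf e'$ be uniform on the unit sphere of $\mathbb R^4$, with $\mathbf e,\mathbf e',Y$ independent. The Fourier transform of $|x|^{-2}$ in $\mathbb R^4$ is $4\pi^2|\xi|^{-2}$. Parseval's identity and the substitution $r=|\xi|^2/4$ therefore give
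\[
A_y(\lambda)=1-\lambda\int_0^\infty\Omega(\lambda r)\Omega(yr)\chi(r/T)\,dr
=1-\lambda\,\E\big|\sqrt\lambda\,\mathbf e+Y/\sqrt T+\sqrt y\,\mathbf e'\big|^{-2}.
\]
Newton's theorem on the potential of a sphere states that
\[
\E|x+\sqrt y\,\mathbf e'|^{-2}=\min(1/y,|x|^{-2}),\qquad x\in\mathbb R^4 .
\]
Applying it to $\mathbf e'$ and to $\mathbf e$ in turn, we see that the expectation in the formula for $A_y(\lambda)$ is at most $\min(1/y,1/\lambda)$. This proves the two-sided inequality.

It also gives $A_y(\lambda)=1-\lambda\E\min(1/y,1/V)$, where $V=|\sqrt\lambda\,\mathbf e+Y/\sqrt T|^2$. For fixed $V$,
\[
\int_0^\infty\big[\min(1/y,1/\lambda)-\min(1/y,1/V)\big]\,dy=\log(V/\lambda),
\]
and the integrand has constant sign. As $\E|\log V|<\infty$, Fubini's theorem applies. The integral in the lemma thus equals
\[
\lambda\,\E\log(V/\lambda)\le\E V-\lambda=\E|Y|^2/T .\qedhere
\]
\end{proof}

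\begin{lemma}\label{tail}
We have, for large $n$,
\[
|\widehat J|\le n^{-9/10+o(1)},\qquad
|\E\widehat J-J_F|\le\frac C{n\ell}\Big(\tau_n(F)+\frac1\ell\Big).
\]
If $\mathcal G$ is the $\sigma$-field in the proof of Theorem \ref{upper}, there is an event $E\in\mathcal G$ of probability $1-O(n^{-3})$ such that $\widehat J\,\one_E$ is $\mathcal G$-measurable.
\end{lemma}

\begin{proof}
Lemma \ref{poisson} gives $|\widehat c_{k,i}|\le9\ell^{11}e^{T_k/2}$. Hence
\[
|\widehat J|\le2s_n(k_n+1)(9\ell^{11})^{k_n+1}n^{1/10}=n^{-9/10+o(1)} .
\]

For each $k$ the total length of the blocks is Poisson with mean $n/4$. So the main part is too short with probability at most $e^{-cn}$. In computing the bias we may therefore draw the blocks from an infinite i.i.d.\ sequence. Then, for fixed $k$, the factors $\widehat c_{k,i}(s)$ are independent. The two counts in each factor are independent Poisson variables with mean $\nu_kp$, where $p=F(x)$ for $i=0$ and $p=\bar F(x)$ otherwise.

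Fix $k$, $p\in[0,1]$ and $s\le2s_n$. Put $\lambda=\nu_kp$ and $y=\nu_ks\le\ell^{10}$. For independent Poisson variables $N,N'$ with mean $\lambda$, let
\[
\mathcal E(s,p)=\E\big[f_{y,T_k}(N)\,\one\{N\le4\ell^{11},\ N'\le\ell^{11}\}\big].
\]
Poisson tail bounds and the bound on $f_{y,T_k}$ show that, up to a uniform error $O(n^{-3})$,
\[
\mathcal E(s,p)=
\begin{cases}
A_y(\lambda),&\lambda\le y,\\
A_y(\lambda)\,\Prob\{N'\le\ell^{11}\},&y<\lambda\le2\ell^{11},\\
0,&\lambda>2\ell^{11}.
\end{cases}
\]
For large $n$, $\lambda\le2\ell^{11}$ implies $p\le t_n$. The right-hand side therefore lies between $(1-p/s)_+$ and $A_y(\lambda)\one\{p\le t_n\}$. Both of these equal $1$ when $p=0$. By Lemma \ref{poisson},
\[
\int_0^{2s_n}\big|\mathcal E(s,p)-(1-p/s)_+\big|\,ds\le\frac C{\nu_kT_k}\one\{0<p\le t_n\}+Cn^{-3}.
\]
Write $c_0=a_F$, and $c_i=1-b_F$ for $i\ge1$. Integrating in $x$ and using \eqref{ab}, we get
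\[
\int_0^{2s_n}|\E\widehat c_{k,i}(s)-c_i(s)|\,ds\le\frac{C(k+1)^2\tau_n(F)}{n\ell}+Cn^{-3}.
\]

We have $|\E\widehat c_{k,0}|\le2$ and $0\le c_0\le1$. For $i\ge1$ we have $0\le c_i\le1-\mu_0$ and, for large $n$,
\[
|\E\widehat c_{k,i}|\le\int_0^1\one\{\bar F\le t_n\}\,dx+Cn^{-3}\le\frac{1-\mu_0}{1-t_n}+Cn^{-3}\le1-\frac{\mu_0}2 .
\]
Replacing the factors of each product one at a time, we conclude that
\[
|\E\widehat J-J_F|\le C\sum_{k\ge0}(k+1)^3\Big(1-\frac{\mu_0}2\Big)^k\Big(\frac{\tau_n(F)}{n\ell}+n^{-3}\Big)+Cs_n(1-\mu_0)^{k_n}.
\]
The series converges, and $(1-\mu_0)^{k_n}$ decreases faster than any power of $\ell$. This proves the bias estimate.

Finally, let $E$ be the event that all blocks fit into the main part, and that each block has more than $4\ell^{11}$ of its $\xi_i$ in each of $[0,t_n)$ and $(1-t_n,1]$. Then $E\in\mathcal G$. Since $\nu_kt_n/\ell^{11}\to\infty$ uniformly in $k\le k_n$, we have $\Prob(E)=1-O(n^{-3})$. On $E$, a count with $p\ge t_n$ exceeds $4\ell^{11}$, so the corresponding integrand vanishes. A count with $p<t_n$ involves only extreme indices. Hence $\widehat J\,\one_E$ is $\mathcal G$-measurable.
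\end{proof}

The last lemma is a one-term Edgeworth expansion. The normal summand takes the place of Cram\'er's condition.

\begin{lemma}\label{edge}
Let $V_1,\dots,V_k$ be i.i.d.\ and centred, with $n/2\le k\le n$, $|V_i|\le C\ell^2$ and $c\le\E V_i^2\le C$. Let
\[
W=\frac1{\sqrt{n'}}\sum_{i=1}^kV_i+n^{-1/3}\mathcal Z,\qquad\sigma^2=\E W^2,\qquad\kappa_3=\E W^3,
\]
where $\mathcal Z$ is an independent standard normal variable. Then, uniformly in $y$,
\[
\Prob\{W\ge-\sigma y\}=\Phi(y)+\frac{\kappa_3}{6\sigma^3}(y^2-1)\phi(y)+O(\ell^4/n).
\]
\end{lemma}

\begin{proof}
By Fourier inversion the error is at most
\[
\int_{\mathbb R}\Big|\E e^{itW}-e^{-\sigma^2t^2/2}\Big(1+\frac{\kappa_3(it)^3}6\Big)\Big|\,\frac{dt}{|t|}.
\]
We have $\kappa_3=O(\ell^2/\sqrt n)$, and $\sigma$ is bounded away from $0$ and $\infty$. For $|t|\le\ell$,
\[
\log\E e^{itW}=-\sigma^2t^2/2+\kappa_3(it)^3/6+O(\ell^4t^4/n).
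\]
The difference in the integrand is then at most $C\ell^4n^{-1}(t^4+t^6)e^{-\sigma^2t^2/2}$.

For $\ell<|t|\le c\sqrt n/\ell^2$, with $c$ small, Taylor's formula gives $|\E e^{itW}|\le e^{-ct^2}$. For larger $|t|$, the normal summand gives $|\E e^{itW}|\le\exp(-n^{-2/3}t^2/2)$. Hence the range $|t|>\ell$ contributes less than any power of $1/n$.
\end{proof}

\section{Bootstrap intervals and the Gini index}\label{boot}

Theorem \ref{generic} makes no assumption on how a bound is computed. It applies to each endpoint of the normal, basic, percentile and BCa intervals used by Davydov and Greselin (2017). It applies equally to bootstrap-$t$, iterated bootstrap and empirical likelihood intervals. Taking $\varepsilon_n=1/\log n$ gives the following alternative.

\begin{corollary}
Consider either endpoint of any sequence of confidence intervals for $D_F$, with a fixed nominal probability of missing the index on that side. Either this endpoint fails to be $\sqrt n$-consistent at some $F\in\mathcal S$, or, for a residual set of $F\in\mathcal S$, the error in that probability is not $O(n^{-1/2-\delta})$ for any $\delta>0$.
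\end{corollary}

The Gini index $G_F=\E|X_1-X_2|/(2\mu_F)$ meets no such obstruction, as a reduction to the binomial model shows. Let $F$ be nondegenerate on $[0,1]$, and split the sample into pairs $(X,X')$. Declare a pair a success with probability $|X-X'|/2$, declare it a failure with probability $\min(X,X')$, and discard it otherwise. The first two probabilities add up to $(X+X')/2$. So, given the number $k$ of retained pairs, the number $B$ of successes is binomial with parameters $k$ and $G_F$.

We can now use the randomized binomial bound of Stevens (1950). For an independent uniform variable $V$, let
\[
\mathcal P(t)=\sum_{i<B}\binom ki t^i(1-t)^{k-i}+V\binom kB t^B(1-t)^{k-B}.
\]
This function is continuous and nonincreasing on $[0,1]$, and $\mathcal P(G_F)$ is uniformly distributed. Hence $\sup\{t:\mathcal P(t)\ge1-\gamma\}$, with $\sup\emptyset=0$, covers $G_F$ with probability exactly $\gamma$ for every $n$. It is $\sqrt n$-consistent, since $k/n\to\mu_F/2$. On the classes of Corollary \ref{minimax}, the optimal coverage error is thus $0$ for the Gini index and of order $1/(\sqrt n\log n)$ for $D_F$.

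\section{Concluding remarks}\label{concl}

For bounded incomes, the usual first-order error rate $n^{-1/2}$ of a $\sqrt n$-consistent one-sided bound for $D_F$ can be improved uniformly by one logarithmic factor, and by no more. The lower bound already holds on $\mathcal S$. It therefore persists in every model that contains $\mathcal S$, including the model with $2+\delta$ moments of Davydov and Greselin.

Three limitations should be kept in mind. First, the error counts both undercoverage and overcoverage, so conservative bounds are not excluded. Second, the results concern each endpoint separately; in the total coverage of a two-sided interval the two errors may partly cancel. Third, $U_n^*$ is randomized, needs a known ceiling on incomes, and has tuning constants chosen for the proof. Its purpose is to identify the optimal rate, and we make no claim about its performance at the sample sizes of actual surveys.

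\section*{References}

\def\hang{\hangindent=\parindent\noindent}

\hang Abramowitz M., Stegun I.A. 1964. \textit{Handbook of Mathematical Functions}. National Bureau of Standards, Washington.

\hang Bahadur R.R., Savage L.J. 1956. The nonexistence of certain statistical procedures in nonparametric problems, \textit{Annals of Mathematical Statistics}, 27, 1115--1122.

\hang Calonico S., Cattaneo M.D., Farrell M.H. 2022. Coverage error optimal confidence intervals for local polynomial regression, \textit{Bernoulli}, 28, 2998--3022.

\hang Davidson R. 2009. Reliable inference for the Gini index, \textit{Journal of Econometrics}, 150, 30--40.

\hang Davydov Yu., Greselin F. 2017. Inferential results for a new measure of inequality, arXiv:1706.05576.

\hang Efron B. 1987. Better bootstrap confidence intervals, \textit{Journal of the American Statistical Association}, 82, 171--185.

\hang Greselin F., Pasquazzi L., Zitikis R. 2010. Zenga's new index of economic inequality, its estimation, and an analysis of incomes in Italy, \textit{Journal of Probability and Statistics}, Article 718905.

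\hang Hall P. 1988. Theoretical comparison of bootstrap confidence intervals, \textit{Annals of Statistics}, 16, 927--953.

\hang Hall P., Jing B.-Y. 1995. Uniform coverage bounds for confidence intervals and Berry--Esseen theorems for Edgeworth expansion, \textit{Annals of Statistics}, 23, 363--375.

\hang Jiao J., Venkat K., Han Y., Weissman T. 2015. Minimax estimation of functionals of discrete distributions, \textit{IEEE Transactions on Information Theory}, 61, 2835--2885.

\hang Jokiel-Rokita A., Pi\k{a}tek S. 2023. Nonparametric estimators of inequality curves and inequality measures, arXiv:2310.16200.

\hang Lepski O., Nemirovski A., Spokoiny V. 1999. On estimation of the $L_r$ norm of a regression function, \textit{Probability Theory and Related Fields}, 113, 221--253.

\hang Linnik Yu.V. 1968. \textit{Statistical Problems with Nuisance Parameters}. American Mathematical Society, Providence.

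\hang Quenouille M.H. 1949. Approximate tests of correlation in time-series, \textit{Journal of the Royal Statistical Society B}, 11, 68--84.

\hang Schluter C. 2010. On the problem of inference for inequality measures for heavy-tailed distributions, Discussion Paper 1009, University of Southampton.

\hang Stevens W.L. 1950. Fiducial limits of the parameter of a discontinuous distribution, \textit{Biometrika}, 37, 117--129.

\hang Valiant G., Valiant P. 2011. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs, \textit{Proceedings of the 43rd ACM Symposium on Theory of Computing}, 685--694.

\hang Wu Y., Yang P. 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation, \textit{IEEE Transactions on Information Theory}, 62, 3702--3720.

\end{document}
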